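# Supervised screening before tests of treatment effect heterogeneity in generalised linear models: its asymptotic price, and masks that remove it

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests for treatment effect heterogeneity can gain power when the trial's outcomes are first used to reduce the number of candidate variables. Existing two-stage guarantees cover particular screening statistics. We study screening by an arbitrary, undisclosed rule that sees the covariates and a masked version of each patient's treatment and outcome, such as treatment-blinded data. The setting is a two-arm randomised trial following a generalised linear model with known dispersion.

We construct a global test that keeps its asymptotic level after every such rule, provided the baseline can be estimated faster than $n^{-1/4}$ within a class of limited complexity. Its local power is governed by the information on the interaction that remains after conditioning on the mask. Against least favourable main effects, no test valid after every rule can exceed this bound, even if the rule only picks one of a growing number of independent variables.

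Blinding is costless for all parameter values if and only if the outcome is binary and the link is the logit. Nevertheless, every model considered has a costless mask. The one most informative for screening solves an optimal transport problem, and is explicit for binary and normal outcomes. At the mortality rates of a severe malaria trial, blinding leaves 27% of the information on a risk-difference interaction. The optimal mask leaves all of it, while revealing 86% of the prognostic information.

## 1 Introduction

Randomised controlled trials (RCTs) now record far more baseline variables than can be tested for interaction with treatment. Analysts of treatment effect heterogeneity (TEH) would therefore like to let the outcomes guide the choice of a few variables, and then test those variables on the same patients.

Wu and Holmes [1] support this practice by showing that estimated main effects and interactions are asymptotically independent in a generalised linear model (GLM). Related results cover marginal screening in genetics [2, 3], ridge screening in linear models [4], and the Cox model [5]. Each concerns a specified screening statistic. The wider aim of [1] is to admit flexible machine learning (ML), on the principle that operations which ignore the treatment indicator do no harm.

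The same principle underlies the internal risk model, which is fitted to both arms with treatment hidden [6], because fitting to controls alone causes bias [7]. Yet blinded data can carry information about the allocation [8]. In a TEH analysis they do so under the null hypothesis, since that hypothesis allows the treatment to work.

In this article we ask what can be shown to an unrestricted screening rule, and at what cost. For two-arm GLMs with known dispersion we obtain four results.

1. Under a condition on estimating the baseline, one construction gives an asymptotically valid global test after any rule applied to any patient-level mask (Theorem 1).
2. With a growing number of independent candidates, we bound the worst-case local power of every such test, and our test attains the bound under a boundedness condition. The ordinary likelihood ratio test (LRT) can have worst-case size tending to one (Theorem 2).
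3. Blinding is costless for all parameter values only in logistic regression. For other binary models its cost has a closed form (Theorem 3).
4. A costless mask always exists, and we identify the most informative one (Theorem 4).

Inference conditional on a masked view is the idea behind masking methods and data fission [9, 10]. The conditional Fisher information is the "leftover information" of [11]; see [12] for a review and [13] for power comparisons among masking methods. Our bound differs in that it applies to all tests, whether or not they condition, and asks only for unconditional error control. Sequential methods also admit general learners [14, 15], but they require the learner to be rerun as data are released. Here the analyst looks once at all patients, and need not be able to describe how the choice was made.

The special role of the logit reflects the known symmetry of the odds ratio [16, 17]. That symmetry gives the "if" part of our characterisation, and Kagan [18] gives a related uniqueness result for case–control sampling.

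### 1.1 The SEAQUAMAT trial

The example in [1] is SEAQUAMAT, which compared artesunate with quinine in severe malaria. Mortality was about 15% and 22% respectively [19]. With an effect of this size, a blinded outcome is informative about the arm. Section 4 evaluates our formulae at these rates.

## 2 Screening on masked data before testing for treatment effect heterogeneity

### 2.1 Analysis scheme

Patients $i=1,\dots,n$ have fixed covariates $x_i$, of any dimension, and independent observations $O_i=(T_i,Y_i)$. Treatment is randomised with $P(T_i=t)=\pi_t\in(0,1)$, $t=0,1$. In arm $t$ the outcome has density
$$p_t(y)=\exp\{\vartheta(\eta_t)y-\kappa(\eta_t)\}$$
with respect to a non-degenerate measure $\nu$, and mean $\mu_t=g^{-1}(\eta_t)$. For patient $i$ the pair $\eta=(\eta_0,\eta_1)$ of linear predictors is
$$\eta_{i0}=f(x_i),\qquad \eta_{i1}=f(x_i)+\theta+n^{-1/2}\Delta(x_i).\tag{1}$$
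The null hypothesis H0 is $\Delta\equiv0$, with $f$ and $\theta$ unknown.

Throughout, $\vartheta$ is smooth with $\vartheta'>0$, and maps an open interval into the interior of the natural parameter space. The predictors stay in a fixed compact subinterval, and $\Delta$ is uniformly bounded. This covers binary, binomial, Poisson and known-variance normal outcomes with the usual increasing links.

Let $\ell_t(y)=\vartheta'(\eta_t)(y-\mu_t)$ be the score in arm $t$, and $F_t$ its variance. Put $\mathbf 1=(1,1)^\top$, $e=(0,1)^\top$ and
$$s_\eta=\big((1-T)\ell_0(Y),\;T\ell_1(Y)\big)^\top,\qquad \ell=\mathbf 1^\top s_\eta=\ell_T(Y).$$
Thus $\ell$ is the score for a main effect, and $e^\top s_\eta=T\ell$ is the score for an interaction.

A further $o(n)$ patients form a fully unblinded *pilot*, which supplies estimates $\hat f,\hat\theta$. Write $\hat\eta_i=(\hat f(x_i),\hat f(x_i)+\hat\theta)$.

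**Condition P.** There are known non-random sets $\mathcal D_n\subset\mathbb R^n$ and numbers $b_n\ge n^{-1/2}$ such that, with probability tending to one,
$$(f(x_i)-\hat f(x_i))_{i\le n}\in\mathcal D_n,\qquad |\theta-\hat\theta|\le b_n.$$
Uniformly over $u\in\mathcal D_n$, we have $\max_i|u_i|\to0$ and $n^{-1}\sum u_i^2\le b_n^2$. With independent random signs $\epsilon_i$,
$$\rho_n:=n^{1/2}b_n^2+(\log n)^2\,\mathbb E\sup_{u\in\mathcal D_n}\Big|n^{-1/2}\sum_i\epsilon_iu_i\Big|\longrightarrow0 .$$

For example, let $f$ be a linear combination of at most $k$ out of $q$ bounded features, and take a pilot of size $m=n/\log n$. Suppose the estimator has the usual lasso rates: $\ell_1$ error $O_P\{k(\log q/m)^{1/2}\}$ and mean squared error $O_P(k\log q/m)$. Then Condition P holds if $k\log q\,(\log n)^3=o(n^{1/2})$, which allows $q\gg n$.

#### 2.1.1 First stage: unrestricted screening

A *mask* is a known Markov kernel that turns $O_i$ into a variable $M_i$. Masks are applied independently across patients, and may depend on $x_i$ and on the pilot.

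A *screening rule* is any function of the covariates, the pilot, $M_1,\dots,M_n$ and independent random numbers. It returns scores $H_1,\dots,H_n\in\mathbb R^K$, with $K$ fixed. These could be selected variables, supervised principal components, or the fitted values of an overfitted boosting model.

#### 2.1.2 Second stage: testing for treatment interactions

For a mask $M$, define
$$J_\eta(M)=\operatorname{Cov}_\eta(s_\eta\mid M),\qquad \bar J_\eta=\mathbb E_\eta J_\eta(M),$$
$$I_M(\eta)=\min_{c\in\mathbb R}\,(e-c\mathbf 1)^\top\bar J_\eta\,(e-c\mathbf 1).\tag{2}$$
This is the information on the interaction that remains after conditioning on $M$ and allowing for a main effect.

Evaluate these quantities at $\hat\eta_i$ for the mask of patient $i$, and call them $J_i,\bar J_i,I_i$. Let $c_i$ be a minimiser in (2), and put
$$v_i=e-c_i\mathbf 1,\qquad r_i=s_{\hat\eta_i}(O_i)-\mathbb E_{\hat\eta_i}(s_{\hat\eta_i}\mid M_i).$$
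For scores $h=(h_i)$, define the $K\times2$ weights
$$A_i(h)=\tilde h_iv_i^\top,\qquad \tilde h_i=h_i-\sum_jI_jh_j\Big/\sum_jI_j,$$
with $0/0=0$. Fix constants $L,\varepsilon>0$. Let $\mathcal A$ be the set of arrays $(A_i)$ with $\max_i|A_i|\le L$ and
$$\Big|n^{-1/2}\sum_iA_iJ_i(u_i\mathbf 1+we)\Big|\le\rho_n^{1/2}\quad\text{for all }u\in\mathcal D_n,\ |w|\le b_n.\tag{3}$$
Here $|\cdot|$ is the Euclidean norm. The set $\mathcal A$ is closed, convex and contains zero. Let $(\hat A_i)$ be the Euclidean projection of $(A_i(H))$ onto it. Constraint (3) adapts the approximate orthogonality used in debiased regression [20]. It prevents a rule from aligning its scores with the pilot's errors.

Finally, compute
$$S=n^{-1/2}\sum_i\hat A_ir_i,\qquad V=n^{-1}\sum_i\hat A_iJ_i\hat A_i^\top,\qquad Q=S^\top V_\varepsilon^{-1}S,$$
where $V_\varepsilon$ is $V$ with any eigenvalue below $\varepsilon$ raised to $\varepsilon$. Reject H0 if $Q$ exceeds the $1-\alpha$ quantile of $\chi^2_K$.

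### 2.2 On the choice of mask

If the mask reveals nothing, (2) equals
$$I_0=\Big(\frac1{\pi_0F_0}+\frac1{\pi_1F_1}\Big)^{-1},\qquad\text{attained at }\ c_0=\frac{\pi_1F_1}{\pi_0F_0+\pi_1F_1}.$$
This is our benchmark. It is the information for a pre-specified interaction when the main effect is left unrestricted. The corresponding efficient score is $\psi=(T-c_0)\ell$.

Call a mask *free* at $\eta$ if $I_M=I_0$. Now $I_M$ is the squared $L^2$ distance from $\psi$ to $\operatorname{span}(\ell)+L^2(M)$. Since $\mathbb E\psi^2=I_0$ and $\psi\perp\ell$,
$$M\text{ is free}\iff\mathbb E(\psi\mid M)=0.\tag{4}$$
In that case $c_0$ is a minimiser in (2), and we use it.

A useful mask must also show Stage 1 something. We measure this by its Fisher information for a main effect,
$$N_M=\operatorname{Var}\mathbb E(\ell\mid M)\le N_*:=\mathbb E\ell^2 .$$

Three familiar strategies are masks.

- *Sample splitting* reveals $O$ with probability $\lambda$. It has $N_M=\lambda N_*$ and $I_M=(1-\lambda)I_0$.
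- *Control-arm modelling* reveals $(T,(1-T)Y)$. Taking $c=1$ in (2) gives $I_M=0$.
- *Blinding* reveals $M=Y$.

## 3 Theory

The first result says that the test is valid whatever happens in Stage 1.

**Theorem 1.** *Assume model (1) and Condition P, and take any sequence of masks and screening rules.*

*(a) Under H0, the rejection probability conditional on everything available to Stage 1 is at most $\alpha+o_P(1)$. In particular, the asymptotic size is at most $\alpha$.*

*(b) Let $\Delta(x_i)=\gamma^\top h_i$ for uniformly bounded non-random $h_i\in\mathbb R^K$. Suppose that:*

- *$n^{-1}\sum|H_i-h_i|^2\to0$ in probability;*
- *with probability tending to one, the $c_i$ are uniformly bounded and $\max_i|A_i(h)|\le L$;*
- *$n^{-1}\sum I_i\tilde h_i\tilde h_i^\top\to\Sigma$ in probability, where the eigenvalues of $\Sigma$ exceed $\varepsilon$.*

*Then $S\Rightarrow N(\Sigma\gamma,\Sigma)$ and $V\to\Sigma$ in probability. Hence $Q$ is asymptotically $\chi^2_K$ with non-centrality $\gamma^\top\Sigma\gamma$.*

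Proof: see Appendix A.2.

Part (b) requires no rate of convergence and no stability of the learner. Because (a) is conditional, Stage 1 may also choose $K$ from a fixed finite range.

Suppose a fixed mask has $\mathbf 1^\top\bar J_\eta\mathbf 1$ bounded away from zero, as blinding does for fixed $\theta\ne0$. Then Lemma A(iii) in the Appendix shows that the $c_i$ are bounded and that $I_i-I_M(\eta_i)\to0$ uniformly, in probability.

Conditioning on all $n$ masked observations looks wasteful if the rule returns only the name of one variable. The next result shows that it is not.

Let the covariates be independent copies of $(W,Z_1,\dots,Z_p)$. The $Z_j$ are independent of $W$ and i.i.d. from a fixed bounded law with mean 0 and variance 1. Fix a mask, which may depend on $W$. Let $P_0$ be the null law with fixed predictors $\eta(W)=(f_0(W),f_0(W)+\theta)$. For $\gamma>0$ and a bounded function $c$, let $P_j$ have predictors
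$$\eta(W)+n^{-1/2}\gamma Z_jv(W),\qquad v(W)=e-c(W)\mathbf 1 .$$
So under $P_j$ the variable $Z_j$ has an interaction $\gamma/\sqrt n$, together with a main effect.

Let $\phi_j$ be the test applied when Stage 1 selects $Z_j$. It may use all the data, and may even know $P_0$. Write $\alpha_n$ for the supremum, over selection rules, of the rejection probability under $P_0$. Let $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 2.** *In this setting let $p\to\infty$ with $n$, at any rate.*

*(a) If $\limsup\alpha_n\le\alpha$, then*
$$\limsup\frac1p\sum_j\mathbb E_{P_j}\phi_j\le\Phi\big(\gamma\{\mathbb E\,v^\top\bar J_{\eta(W)}v\}^{1/2}-z_\alpha\big).$$
*The infimum of the right side over bounded $c$ is*
$$\Phi\big(\gamma\{\mathbb E\,I_M(\eta(W))\}^{1/2}-z_\alpha\big).\tag{5}$$

*(b) Suppose $\phi_j$ rejects when $U_j$, or $|U_j|$, exceeds a fixed constant. Suppose also that under $P_0$, uniformly in $j$,*
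$$U_j=\{n\,\mathbb E(v^\top s_\eta)^2\}^{-1/2}\sum_iZ_{ij}\,v(W_i)^\top s_{\eta(W_i)}(O_i)+o_P(1).$$
*If $\mathbb E(v^\top s_\eta\mid W,M)$ is not almost surely zero, then $\alpha_n\to1$.*

Proof: see Appendix A.3.

Bound (5) holds even though Stage 1 is credited with finding the right variable. It is sharp: when the hypotheses of Theorem 1 hold with $h_i=Z_{ij}$ and $\Sigma=\mathbb EI_M$, the one-sided test $S/V_\varepsilon^{1/2}>z_\alpha$ attains it.

Those hypotheses can be met in the setting of Theorem 2. It suffices that the minimiser in (2) is bounded, $\mathbb EI_M>0$ and $\log p=o(n/\log^4n)$. With $P_0$ known, take $\hat f=f_0$ and $\hat\theta=\theta$, let $\mathcal D_n$ consist of zero and the $p$ main-effect vectors, and choose $L$ large and $\varepsilon$ small. Estimating the baseline under Condition P gives the same power.

For control-arm modelling, (5) equals $\alpha$. For blinding, the answer depends on the model.

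**Theorem 3.** *Let $M=Y$ and $\eta_0\ne\eta_1$.*

*(a) If the outcome takes more than two values, then $I_M<I_0$.*

*(b) If $Y\in\{0,1\}$, put $\omega_t=g'(\mu_t)\mu_t(1-\mu_t)$. Then*
$$\frac1{I_M}=\frac1{I_0}+\frac1{\pi_0\pi_1}\Big(\frac{\omega_1-\omega_0}{\mu_1-\mu_0}\Big)^2.\tag{6}$$

*Consequently, blinding is free at every $\eta$ if and only if the outcome is binary and $g$ is an affine function of the logit.*

Proof: see Appendix A.4.

For the log link, (6) is the variance of the case-only analysis [21]. Theorem 2 thus gives an optimality property of that analysis, without a rare-outcome assumption.

A new second stage is needed even for the logit. Take the LRT of [1] with $K=1$, adjusting for a bounded $W$ of fixed dimension in which $f_0$ is linear. By standard likelihood theory, its signed root has the form in Theorem 2(b), with the constant $c=\mathbb E(T\ell^2)/\mathbb E\ell^2$. Appendix A.4 shows that, if $\theta\neq0$, its worst-case size after blinded selection tends to one in two cases:

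- for every non-binary outcome;
- in logistic regression, whenever $f_0(W)$ is non-constant.

This does not contradict the theorem in [1], which concerns a fixed number of estimated main effects. It shows that the theorem does not extend to all treatment-blind rules.

Where blinding is not free, another mask is. Write $P$ for the law of $O$, and $\psi_\pm$ for the positive and negative parts of $\psi$.

**Theorem 4.** *Fix $\eta$ and put $\theta=\eta_1-\eta_0$.*

*(a) There is a free mask that maximises $N_M$ among free masks. It satisfies*
$$N_*-N_M=\min_\Pi\int\frac{\{\ell(o)-\ell(o')\}^2}{|\psi(o)|+|\psi(o')|}\,d\Pi(o,o'),\tag{7}$$
*where $\Pi$ ranges over measures with marginals $\psi_+P$ and $\psi_-P$.*

*(b) The loss (7) is at most $C|\theta|$, where $C$ depends only on the model and the compact range of predictors.*

*(c) For a normal outcome with identity link, $M=Y-\theta T$ is free and has $N_M=N_*$.*

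*(d) For a binary outcome with any link, an optimal free mask is as follows. For a patient in arm $t$, reveal only $Y$ with probability $\min(\omega_0,\omega_1)/\omega_t$, and otherwise reveal only $T$.*

Proof: see Appendix A.5.

Combining Theorems 1 and 4 gives our main conclusion.

**Corollary.** *Assume model (1) and Condition P, and give patient $i$ the optimal free mask computed at $\hat\eta_i$.*

- *The test has asymptotic level $\alpha$ after every screening rule.*
- *If the scores converge to $h$, under the hypotheses of Theorem 1(b), its limiting power is the same as if $h$ had been pre-specified and nothing revealed.*
- *Each masked observation carries main-effect information at least $N_*-C|\theta|-o_P(1)$.*

Proof: the level follows from Theorem 1(a). Freeness gives $c_i=c_0(\hat\eta_i)\in(0,1)$ and $I_i=I_0(\hat\eta_i)$, exactly as for the mask that reveals nothing. The last claim follows from Theorem 4(b) and Lemma A(iii), since $N_*-N_M=\mathbf 1^\top\bar J_\eta\mathbf 1$. ∎

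## 4 Numerical illustration

We evaluate Theorems 3 and 4 at $\mu_0=0.22$ (quinine), $\mu_1=0.15$ (artesunate) and $\pi_0=\pi_1=1/2$. These are calculations at the published rates, and use no patient-level data.

| Scale | Blinding: $I_M/I_0$ | Blinding: $N_M/N_*$ | Optimal free mask: outcomes withheld | Optimal free mask: $N_M/N_*$ |
|---|---|---|---|---|
| Odds ratio | 1.00 | 0.99 | none | 0.99 |
| Probit | 0.91 | 0.99 | 6% of the quinine arm | 0.96 |
| Relative risk | 0.82 | 0.99 | 8% of the artesunate arm | 0.96 |
| Risk difference | 0.27 | 0.97 | 26% of the quinine arm | 0.86 |

Under sample splitting, the two information ratios sum to one. On the odds ratio scale used in [1], an arbitrary learner can receive 99% of the prognostic information while the test keeps all of its own.

On the risk difference scale, unrestricted blinded screening costs as much worst-case power as discarding 73% of the patients. The least favourable alternative is a plausible one. It has $c\approx3$, so the covariate's slopes in the two arms are in the ratio 0.66. A constant relative risk would give 0.68. Withholding about a quarter of the quinine outcomes from Stage 1 removes the whole cost.

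## 5 Discussion

Wu and Holmes sought to let ML use a trial's outcomes without compromising the interaction test. Under Condition P this is asymptotically possible in every model considered here, with no restriction on the learner. The criterion is (4): what the learner sees must not predict the efficient interaction score. Hiding the treatment achieves this for all parameter values only in logistic regression.

The results have several limits.

- They are asymptotic. We have not studied the finite-sample choice of the pilot size, $\mathcal D_n$, $L$ or $\varepsilon$.
- Validity relies on the outcome model, a known dispersion, independent randomisation and an estimable baseline.
- The lower bound is a worst case over rules that see every masked observation. A rule that is declared in advance, or that sees only aggregate statistics, may cost less.
- A free mask protects the test, but does not ensure that Stage 1 finds the true modifiers.

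Survival outcomes and covariate-adaptive designs remain open.

## Appendix A: Mathematical arguments

Constants $C$ do not depend on $n$ or on the screening rule. In Lemma A they do not depend on the mask either.

### A.1 Conditional moments

**Lemma A.** *There is $\delta>0$ with the following property. Take any mask, a true value $\eta$, and $\hat\eta$ such that $d=\eta-\hat\eta$ has $|d|\le\delta$. Put $r=s_{\hat\eta}-\mathbb E_{\hat\eta}(s_{\hat\eta}\mid M)$ and $J=J_{\hat\eta}(M)$. Then some function $\Gamma\ge1$ of $M$ satisfies $\mathbb E_\eta e^\Gamma\le C$ and*

*(i) $|J|\le C\Gamma^2$ and $\mathbb E_\eta(|r|^3\mid M)\le C\Gamma^3$;*

*(ii) $|\mathbb E_\eta(r\mid M)-Jd|\le C\Gamma^3|d|^2$ and $|\operatorname{Cov}_\eta(r\mid M)-J|\le C\Gamma^3|d|$;*

*(iii) $|\mathbb E_\eta J-\bar J_{\hat\eta}|\le C|d|$ and $|\bar J_\eta-\bar J_{\hat\eta}|\le C|d|$.*

*Proof.* Let $R=1+|Y|$. The first two derivatives in $\eta$ of the log density of $O$ are bounded by $CR$. Choose $\lambda>0$ with $\sup_\eta\mathbb E_\eta e^{\lambda R}<\infty$. Then choose $\delta$ so that $D=dP_{\eta'}/dP_\eta$ satisfies $|\log D|\le\lambda R/4$ whenever $|\eta'-\eta|\le\delta$.

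Put $G=\mathbb E_\eta(e^{\lambda R}\mid M)$ and $\Gamma=1+\log G$, so that $\mathbb E_\eta e^\Gamma\le C$. By Bayes' formula and Jensen's inequality,
$$\mathbb E_{\eta'}(e^{\lambda R/2}\mid M)\le\mathbb E_\eta(e^{\lambda R/2}D\mid M)\,\mathbb E_\eta(D^{-1}\mid M)\le G^{3/4}G^{1/4}=G.$$
The function $t\mapsto(k+\log t)^k$ is concave on $[1,\infty)$. Hence $\mathbb E_{\eta'}(R^k\mid M)\le C_k\Gamma^k$ for all such $\eta'$. This gives $|r|\le C(R+\Gamma)$, and then (i).

For a function $B$ that is polynomially bounded in $R$, dominated convergence gives
$$\nabla_{\eta'}\mathbb E_{\eta'}(B\mid M)=\operatorname{Cov}_{\eta'}(B,s_{\eta'}\mid M).$$
So $\eta'\mapsto\mathbb E_{\eta'}(r\mid M)$ vanishes at $\hat\eta$, where its derivative is $J$. Its second derivatives, and the first derivatives of $\operatorname{Cov}_{\eta'}(r\mid M)$, are sums of products of conditional moments of total order at most three. They are therefore bounded by $C\Gamma^3$. Taylor's theorem gives (ii).

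For (iii), take $\eta'=\hat\eta$. Then $\mathbb E_\eta J-\bar J_{\hat\eta}=\mathbb E_\eta\{J(1-D)\}$ and $|1-D|\le C|d|Re^{\lambda R/4}$. Cauchy–Schwarz gives the first bound. Since $|s_\eta-s_{\hat\eta}|\le C|d|R$, we also have $|J_\eta(M)-\operatorname{Cov}_\eta(r\mid M)|\le C\Gamma^2|d|$. Together with (ii) and the first bound, this gives the second. ∎

### A.2 Proof of Theorem 1

Condition on the pilot, and work on the event in Condition P. Then
$$d_i=\eta_i-\hat\eta_i=u_i\mathbf 1+we+n^{-1/2}\Delta(x_i)e$$
for some $u\in\mathcal D_n$ and $|w|\le b_n$. Thus $\max|d_i|\to0$ and $n^{-1}\sum|d_i|^2\le Cb_n^2$.

Let $\mathcal G$ be the $\sigma$-field generated by everything available to Stage 1. The $\hat A_i$ are $\mathcal G$-measurable and bounded by $L$. Given $\mathcal G$, the $O_i$ are independent with laws $P_{\eta_i}(\cdot\mid M_i)$.

**Normal approximation.** By Lemma A(ii) and Markov's inequality,
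$$\mathbb E(S\mid\mathcal G)=n^{-1/2}\sum_i\hat A_iJ_id_i+O_P(n^{1/2}b_n^2).$$
Constraint (3) then gives
$$\mathbb E(S\mid\mathcal G)=m_n+o_P(1),\qquad m_n=n^{-1}\sum_i\hat A_iJ_ie\,\Delta(x_i).$$
Lemma A also gives $V=O_P(1)$, $\operatorname{Cov}(S\mid\mathcal G)=V+o_P(1)$, and
$$n^{-3/2}\sum_i\mathbb E(|\hat A_ir_i|^3\mid\mathcal G)=O_P(n^{-1/2}).$$
By Lindeberg's replacement argument, the conditional law of $S$ is within $o_P(1)$ of $N(m_n,V)$ in the bounded Lipschitz metric.

**Part (a).** Under H0, $m_n=0$. The matrix $V_\varepsilon^{-1/2}$ is $\mathcal G$-measurable and has operator norm at most $\varepsilon^{-1/2}$. So the conditional law of $V_\varepsilon^{-1/2}S$ is within $o_P(1)$ of a centred normal law whose covariance is at most the identity. The squared norm of such a normal vector is stochastically at most $\chi^2_K$. Continuity of the $\chi^2_K$ distribution function proves (a).

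**Part (b).** We first show that $A(h)\in\mathcal A$ with probability tending to one. In (3), write
$$J_i=\bar J_i+(\mathbb EJ_i-\bar J_i)+(J_i-\mathbb EJ_i).$$

- The first term contributes zero. Indeed, minimality of $c_i$ gives $v_i^\top\bar J_i\mathbf 1=0$ and $v_i^\top\bar J_ie=I_i$, and $\sum I_i\tilde h_i=0$.
- The second contributes at most $Cn^{1/2}b_n^2$, by Lemma A(iii) and Cauchy–Schwarz.
- The third consists of independent centred terms. Since $\mathbb Ee^{\Gamma_i}\le C$, we have $\mathbb E\max_i|J_i-\mathbb EJ_i|\le C(\log n)^2$. Symmetrisation and the contraction principle for bounded multipliers [22, Lemma 6.3 and Theorem 4.4] bound its expected supremum by
$$C(\log n)^2\,\mathbb E\sup_{u\in\mathcal D_n}\Big|n^{-1/2}\sum_i\epsilon_iu_i\Big|+Cb_n .$$

As $b_n\le n^{1/2}b_n^2$, the total is $O_P(\rho_n)=o_P(\rho_n^{1/2})$. This proves the claim.

Projection onto a closed convex set is non-expansive. So, when $A(h)\in\mathcal A$,
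$$\sum_i|\hat A_i-A_i(h)|^2\le\sum_i|A_i(H)-A_i(h)|^2\le C\sum_i|H_i-h_i|^2=o_P(n).$$
The second inequality uses that $c_i$ and $I_i$ are bounded and that $n^{-1}\sum I_i$ is bounded below. The last fact holds because $h$ is bounded and $\Sigma$ is positive definite.

By Cauchy–Schwarz, we may now replace $\hat A_i$ by $A_i(h)$ in $m_n$ and $V$, with error $o_P(1)$. By Chebyshev's inequality and Lemma A(iii), we may then replace $J_i$ by $\bar J_i$. This gives $m_n\to\Sigma\gamma$ and $V\to\Sigma$ in probability. ∎

### A.3 Proof of Theorem 2

We construct a rule under which a null variable looks, through the mask, like a true modifier. The device is the likelihood encoder of information theory [23]. All expectations below are under $P_0$.

**Likelihood ratios.** Write $\Lambda_j=dP_j/dP_0=\prod_i\lambda_{ij}$. The likelihood ratio of the data seen by Stage 1 is $L_j=\prod_i\bar\lambda_{ij}$, where
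$$\bar\lambda_{ij}=\mathbb E(\lambda_{ij}\mid W_i,Z_{ij},M_i).$$
Drop the index $i$. Put $\xi=v^\top s_\eta$ and $\bar\xi=\mathbb E(\xi\mid W,M)$. Taylor's theorem and the exponential moments of $Y$ give
$$\lambda_j=1+n^{-1/2}\gamma Z_j\xi+O_{L^2}(n^{-1}),\qquad\bar\lambda_j=1+n^{-1/2}\gamma Z_j\bar\xi+O_{L^2}(n^{-1}).\tag{8}$$
Both have mean one. Hence $\mathbb E\Lambda_j^2$ and $\mathbb EL_j^2$ are bounded.

Under $P_0$, the $Z_j$ are centred and independent of $(W,M)$. By (8), $\mathbb E(\bar\lambda_j\mid W,M)=1+O_{L^2}(n^{-1})$, and this variable has mean one. For $j\ne k$ it follows that
$$\mathbb E(\bar\lambda_j\bar\lambda_k)=\mathbb E\{\mathbb E(\bar\lambda_j\mid W,M)^2\}=1+O(n^{-2}).$$
Therefore $\mathbb E(L_jL_k)=1+O(n^{-1})$. The average $\bar L=p^{-1}\sum L_j$ has mean one and variance $O(p^{-1}+n^{-1})$.

**The rule.** Select $j$ with probability $L_j/\sum_kL_k$. Given the data, the rejection probability is $\bar\phi=\sum L_j\phi_j/\sum L_k\in[0,1]$, and $\mathbb E\bar\phi\le\alpha_n$. Hence
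$$\frac1p\sum_j\mathbb E(L_j\phi_j)=\mathbb E(\bar L\bar\phi)\le\alpha_n+\mathbb E|\bar L-1|=\alpha_n+o(1).\tag{9}$$

**Part (a).** Put $a^2=\gamma^2\mathbb E\bar\xi^2$ and $\sigma^2=\gamma^2\mathbb E(\xi-\bar\xi)^2=\gamma^2\mathbb E\,v^\top\bar Jv$. Expanding the logarithms in (8) and applying the central limit theorem gives
$$(\log L_1,\ \log\Lambda_1-\log L_1)\Rightarrow(A-a^2/2,\ B-\sigma^2/2).$$
Here $A\sim N(0,a^2)$ and $B\sim N(0,\sigma^2)$ are independent, because $\bar\xi$ and $\xi-\bar\xi$ are orthogonal.

For any $k>0$, we have $\Lambda_j\phi_j\le(\Lambda_j-kL_j)_+ +kL_j\phi_j$. Average over $j$, and use (9) and uniform integrability. This yields
$$\limsup\frac1p\sum_j\mathbb E_{P_j}\phi_j\le\mathbb E\big(e^{B-\sigma^2/2}-k\big)_+ +k\alpha .$$
With $k=\exp(\sigma z_\alpha-\sigma^2/2)$, the right side equals $\Phi(\sigma-z_\alpha)$.

To obtain (5), take the pointwise minimiser in (2) and set it to zero where its modulus exceeds a constant. Let that constant grow, and apply dominated convergence.

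**Part (b).** By (8) and Le Cam's third lemma, under the law $L_j\,dP_0$,
$$U_j\Rightarrow N\big(\gamma\,\mathbb E\bar\xi^2/(\mathbb E\xi^2)^{1/2},\,1\big),$$
uniformly in $j$. By assumption $\mathbb E\bar\xi^2>0$. So the limit of the left side of (9) can be made arbitrarily close to one by taking $\gamma$ large. Since $\alpha_n$ does not depend on $\gamma$, it tends to one. ∎

### A.4 Proof of Theorem 3

**Part (a).** By symmetry assume $\eta_1>\eta_0$, so that $\mu_1>\mu_0$. Suppose $\mathbb E\{(T-c)\ell\mid Y\}=0$ for some $c\in(0,1)$. Then $\sum_t\pi_t(t-c)\ell_t(y)p_t(y)=0$ for $\nu$-almost all $y$. Equivalently,
$$e^{\beta y}(y-\mu_1)=k(y-\mu_0),$$
where $\beta=\vartheta(\eta_1)-\vartheta(\eta_0)>0$ and $k>0$.

There is no solution in $[\mu_0,\mu_1]$. On each of the two remaining half-lines, $e^{\beta y}(y-\mu_1)/(y-\mu_0)$ is strictly increasing. So $\nu$ is carried by two points. Taking $c=c_0$ and using (4) proves (a).

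**Part (b).** Given $Y=y$, the treatment is Bernoulli with log-odds $a_y=\log\{\pi_1p_1(y)/(\pi_0p_0(y))\}$. The conditional score is $\{T-\mathbb E(T\mid Y)\}\nabla a_Y$. Therefore
$$\bar J=\sum_yw_y\nabla a_y\nabla a_y^\top,\qquad\nabla a_y=(-\ell_0(y),\ell_1(y))^\top,\qquad\frac1{w_y}=\sum_t\frac1{\pi_tp_t(y)}.$$
Here $\ell_t(1)=1/\{g'(\mu_t)\mu_t\}$ and $\ell_t(0)=-1/\{g'(\mu_t)(1-\mu_t)\}$. The two gradients are linearly independent because $\mu_0\ne\mu_1$.

Let $\zeta=(-1,1)^\top$. The vectors $e-c\mathbf 1$ are exactly those $v$ with $\zeta^\top v=1$, so $1/I_M=\zeta^\top\bar J^{-1}\zeta$. Writing $\zeta=q_0\nabla a_0+q_1\nabla a_1$, we get
$$\frac1{I_M}=\sum_y\frac{q_y^2}{w_y}=\sum_t\frac1{\pi_t}\Big(\frac{q_1^2}{\mu_t}+\frac{q_0^2}{1-\mu_t}\Big).$$
The equations for $q_0,q_1$ are
$$q_1(1-\mu_t)-q_0\mu_t=\omega_t,\qquad t=0,1.$$
Subtracting them gives $q_0+q_1=-(\omega_1-\omega_0)/(\mu_1-\mu_0)$. Now use the identity
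$$\frac{q_1^2}{\mu}+\frac{q_0^2}{1-\mu}=\frac{\{q_1(1-\mu)-q_0\mu\}^2}{\mu(1-\mu)}+(q_0+q_1)^2,$$
together with $1/F_t=\omega_t^2/\{\mu_t(1-\mu_t)\}$. This proves (6).

When $\eta_0=\eta_1$, $T$ is independent of $Y$ and $c_0=\pi_1$, so blinding is free. Hence it is free everywhere exactly when the outcome is binary and $g'(\mu)\mu(1-\mu)$ is constant. That is, $g$ must be affine in the logit. ∎

**The claim about the LRT.** Part (a) was proved for every $c\in(0,1)$. So Theorem 2(b) applies to every non-binary outcome when $\theta\ne0$.

For the logit, (4) gives $\mathbb E\{(T-c)\ell\mid W,Y\}=\{c_0(W)-c\}\,\mathbb E(\ell\mid W,Y)$. The last factor is non-zero, since $\operatorname{Cov}(\ell,Y\mid W)>0$. Moreover,
$$F_1/F_0=e^\theta(1+e^{f_0})^2/(1+e^{f_0+\theta})^2$$
is strictly monotone in $f_0$ when $\theta\neq0$. So $c_0(W)$ is non-constant whenever $f_0(W)$ is, and Theorem 2(b) applies again.

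### A.5 Proof of Theorem 4

We use the decomposition of a centred law into centred two-point laws [24]. Pooling states in pairs also arises in optimal information disclosure [25]. Note that $N_*-N_M=\mathbb E\operatorname{Var}(\ell\mid M)$. Write $k(o,o')$ for the integrand in (7).

**Part (a): from a coupling to a mask.** Given $\Pi$, define a mask as follows.

- If $\psi(O)>0$, set $o=O$, draw $o'$ from $\Pi(\cdot\mid o)$, and reveal $(o,o')$.
- If $\psi(O)<0$, set $o'=O$, draw $o$ from $\Pi(\cdot\mid o')$, and reveal $(o,o')$.
- If $\psi(O)=0$, reveal $O$.

The revealed pair has measure $(1/|\psi(o)|+1/|\psi(o')|)\,d\Pi$. Given the pair, $O$ equals $o$ or $o'$ with probabilities proportional to $1/|\psi(o)|$ and $1/|\psi(o')|$. Hence $\mathbb E(\psi\mid M)=0$. The variance formula for a two-point law gives $\mathbb E\operatorname{Var}(\ell\mid M)=\int k\,d\Pi$.

**Part (a): from a mask to a coupling.** Let $M$ be free, with conditional laws $P_m$. By (4), the measures $\psi_+P_m$ and $\psi_-P_m$ have a common mass $a_m$. Put
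$$\Pi_m=(\psi_+P_m)\otimes(\psi_-P_m)/a_m,$$
or zero if $a_m=0$. With $z=\mathbb E(\ell\mid M=m)$, Cauchy–Schwarz gives
$$\operatorname{Var}(\ell\mid M=m)\ge\int\Big[\frac{\{\ell(o)-z\}^2}{|\psi(o)|}+\frac{\{\ell(o')-z\}^2}{|\psi(o')|}\Big]d\Pi_m\ge\int k\,d\Pi_m .$$
The average of $\Pi_m$ over the law of $M$ has marginals $\psi_\pm P$. So the infimum over free masks equals the infimum over couplings.

The cost $k$ is continuous and non-negative on the product of the Polish spaces $\{\psi>0\}$ and $\{\psi<0\}$. The marginals have equal finite mass. An optimal coupling therefore exists [26, Theorem 4.1]. In the Corollary, rounding $\hat f$ and $\hat\theta$ to multiples of $1/n$ preserves Condition P and leaves countably many masks, so no question of measurable selection arises.

**Part (b).** Put $\sigma_t=\ell_tp_t/F_t$. The signed measure $\psi P$ has $\nu$-density $I_0\sigma_1$ on arm 1 and $-I_0\sigma_0$ on arm 0.

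Where $\sigma_0(y)$ and $\sigma_1(y)$ have the same sign, couple $(0,y)$ with $(1,y)$, using density $I_0\min(|\sigma_0|,|\sigma_1|)$. The uncoupled mass has total density $I_0|\sigma_1-\sigma_0|$. Couple it arbitrarily.

Since $|\psi|\ge\min(c_0,1-c_0)|\ell|$, we have $k(o,o')\le C|\ell(o)-\ell(o')|$. With $R=1+|y|$, the first part of the coupling costs at most
$$C|\theta|\int R|\sigma_0|\,d\nu\le C|\theta|.$$
The second part costs at most $C\int R|\sigma_1-\sigma_0|\,d\nu$. This is also at most $C|\theta|$, because $|\partial\sigma_t/\partial\eta_t|\le CR^2p_t$.

**Part (c).** Here $M=Y-\theta T$ is independent of $T$, the score $\ell$ is a function of $M$, and $c_0=\pi_1$. So $\mathbb E(\psi\mid M)=0$ and $N_M=N_*$.

**Part (d).** The measure $\psi P/I_0$ gives the points $(t,y)=(1,1),(0,0),(1,0),(0,1)$ the masses $\omega_1,\omega_0,-\omega_1,-\omega_0$.

Every coupling is therefore indexed by some $x\in[0,\min(\omega_0,\omega_1)]$. It gives mass $I_0x$ to each of the two pairs that share an outcome, and mass $I_0(\omega_t-x)$ to the pair within arm $t$. In arm $t$, the resulting mask reveals $Y$ with probability $x/\omega_t$ and otherwise reveals $T$.

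The cost is affine in $x$ and never exceeds $N_*$. It equals $N_*$ at $x=0$, where only $T$ is revealed. It is therefore minimised at $x=\min(\omega_0,\omega_1)$. ∎
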